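# A Sharp Discretization Condition for Projected Lavrentiev Regularization of Monotone Equations under Range Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a nonlinear ill-posed equation $F(x)=y$ with a monotone operator in a real Hilbert space, given data with known noise level $\delta$. The derivative of $F$ is assumed to be uniformly range invariant on a ball around the initial guess $x_0$ whose radius is at least twice the initial error. It need not be Lipschitz continuous or self-adjoint, and the initial error need not be small. For every finite dimensional subspace $X_h$ we construct an iteratively regularized projection method with an a posteriori parameter choice. Under a general source condition within the qualification of Lavrentiev's method, its error is at most a constant times the usual optimal rate plus the best approximation error of the source set by $x_0+X_h$. The method does not use the source function. When the source set lies in the concentric ball of half the radius, the method therefore attains the optimal rate whenever any method with values in $x_0+X_h$ does. The number of iterations is polylogarithmic in $1/\delta$ and is bounded independently of $X_h$. In a severely ill-posed nonlinear example, $O(\sqrt{\ln(1/\delta)})$ piecewise constant elements suffice, where the usual operator norm conditions require nearly $1/\delta$.

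**Mathematics Subject Classification:** 65J20, 65J15, 47J06, 47H05

**Keywords:** Monotone operator, Lavrentiev regularization, Projection method, Range invariance, Balancing principle

# 1 Introduction

Throughout, $X$ is a real Hilbert space and $F:D(F)\subseteq X\to X$ is monotone, that is, $\langle F(u)-F(v),u-v\rangle\ge0$ for $u,v\in D(F)$. We wish to approximate a solution $\hat x$ of the ill-posed equation

$$F(x)=y \tag{1}$$

from an element $y^\delta$ and a number $\delta>0$ such that

$$\|y-y^\delta\|\le\delta. \tag{2}$$

Given an initial guess $x_0$, Lavrentiev's method (see [9, 17]) replaces (1) by

$$r_\alpha(x):=F(x)+\alpha(x-x_0)-y^\delta=0,\qquad \alpha>0. \tag{3}$$

Let $P_h$ be the orthogonal projection onto a finite dimensional subspace $X_h$. George and Elmahdy [4] treated (3) by the iteration

$$u_{n+1}=u_n-(P_hF'(P_hx_0)+\alpha I)^{-1}P_hr_\alpha(u_n),\qquad u_0=P_hx_0, \tag{4}$$

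and chose $\alpha$ by the balancing principle of Pereverzev and Schock [13]. They assumed that

$$[F'(x)-F'(u)]v=F'(u)\Phi(x,u,v),\qquad \|\Phi(x,u,v)\|\le k_0\|v\|\,\|x-u\|, \tag{5}$$

that $k_0\|x_0-\hat x\|$ is small, and that $x_0-\hat x=\varphi(F'(\hat x))v$ with $\|v\|\le1$. Their main result ([4], Theorem 4.4) is an error bound $O(\psi^{-1}(\delta))$, where $\psi(\lambda)=\lambda\varphi^{-1}(\lambda)$.

This leaves open how large $X_h$ really has to be. Condition (21) of [4] forces $\gamma_h:=\|F'(P_hx_0)(I-P_h)\|$ to be $O(\alpha)$. Moreover, a discretization term is missing from the estimates of [4]: letting $n\to\infty$ in Theorem 3.3 there would place the solution of (3) in $X_h$. We use none of those estimates.

Later projection methods for (3), such as [1, 5], use faster local iterations. In this line of work the discretization is still measured by operator norms like $\gamma_h$, a typical bound being $O(\psi^{-1}(\delta+\gamma_h))$. More is known for linear equations. For source conditions of power type, finer estimates using Hilbert scales or fractional powers of the operator were obtained by Engl and Neubauer [3], Plato and Vainikko [14, 15] and Hämarik [7], and we claim no new mesh sizes in the linear self-adjoint case of power type. Discretization of linear equations under general smoothness conditions is studied in [8, 12].

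We determine the exact requirement on $X_h$ for nonlinear equations and general source conditions, under the following assumptions.

**Assumption 1.1** *A number $R>0$ is given such that $\|x_0-\hat x\|\le R/2$, and $F$ is defined and Fréchet differentiable on an open set containing $D:=\{x:\|x-x_0\|\le R\}$.*

**Assumption 1.2** *There are a self-adjoint operator $S\ge0$ and given numbers $K\ge1$, $a>0$ such that $\|S\|\le a$ and*

$$K^{-1}\|Sw\|\le\|F'(x)^*w\|\le K\|Sw\|,\qquad x\in D,\ w\in X. \tag{6}$$

**Assumption 1.3** *The solution belongs to $\mathcal M_\varphi:=\{x_0+\varphi(S)v:\|v\|\le1\}$, where $\varphi:[0,a]\to[0,\infty)$ is continuous and strictly increasing, $\varphi(0)=0$, and*

$$\frac{\alpha\varphi(\lambda)}{\lambda+\alpha}\le c_\varphi\varphi(\alpha),\qquad \alpha,\lambda\in(0,a]. \tag{7}$$

**REMARK 1.4** *Condition (6) says that the operators $F'(x)$ have the same range, with uniform bounds. Taking the inner product of (5) with $w$ gives $\|F'(x)^*w\|\le(1+k_0\|x-u\|)\|F'(u)^*w\|$. Hence (5) on $D$, with any $k_0$, implies (6) with $S=(F'(\hat x)F'(\hat x)^*)^{1/2}$ and $K=1+2k_0R$. If $F'(\hat x)$ is self-adjoint, then this $S$ equals $F'(\hat x)$ and Assumption 1.3 is the source condition of [4].*

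The best approximation error of the source set is

$$d_h:=\sup_{x\in\mathcal M_\varphi}\operatorname{dist}(x,x_0+X_h)=\|(I-P_h)\varphi(S)\|. \tag{8}$$

Our main result, Theorem 4.3, gives a computable $x^{(k)}\in x_0+X_h$ such that, under Assumptions 1.1–1.3,

$$\|x^{(k)}-\hat x\|\le120K^3(1+2c_\varphi)\big(\psi^{-1}(\delta)+d_h\big) \tag{9}$$

for **every** $X_h$ and every $0<\delta\le a\varphi(a)$. This improves the results above in three respects.

- The condition $d_h=O(\psi^{-1}(\delta))$ replaces the conditions on $\gamma_h$. It is necessary for any method with values in $x_0+X_h$ to attain the rate $\psi^{-1}(\delta)$ on $\mathcal M_\varphi$. The saving in dimension can be exponential (Example 6.2).
- The Lipschitz-type condition (5) and the smallness of the initial error are removed, and $O(\ln^7(1/\delta))$ iterations suffice for all $X_h$.
- The parameter choice needs neither $\varphi$, $c_\varphi$, $d_h$ nor $\gamma_h$. It uses the norms of the unprojected residuals (3). The usual balancing principle does not satisfy (9) (Example 6.3).

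We know of no earlier bound of the form (9) for arbitrary subspaces and general $\varphi$, even for linear $F$. Range invariance is used throughout, so our results do not contain the infinite dimensional results obtained without it, such as those in [9, Section 3] and [16].

Section 2 collects auxiliary estimates. Section 3 defines and analyses the method, and Section 4 contains the error bounds and their sharpness. The algorithm is summarized in Section 5, followed by examples in Section 6 and closing comments in Section 7.

# 2 Preparatory Results

From now on (2) and Assumptions 1.1 and 1.2 are in force, and we write $P=P_h$.

If $B$ is a bounded monotone linear operator and $\alpha>0$, then $B+\alpha I$ is invertible and $\|(B+\alpha I)w\|^2\ge\|Bw\|^2+\alpha^2\|w\|^2$. This applies to $S$ and to $F'(x)^*$. So by (6), each of $\|(S+\alpha I)w\|$ and $\|(F'(x)^*+\alpha I)w\|$ is at most $2K$ times the other. Passing to adjoints, we obtain for $x\in D$

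$$\|(F'(x)+\alpha I)^{-1}(S+\alpha I)\|\le2K,\qquad\|(S+\alpha I)^{-1}(F'(x)+\alpha I)\|\le2K. \tag{10}$$

The scalar mean value theorem and (6) give

$$|\langle F(u)-F(v),w\rangle|\le K\|u-v\|\,\|Sw\|,\qquad u,v\in D,\ w\in X. \tag{11}$$

In particular $F$ is Lipschitz on $D$ with constant $Ka$.

We also use the following standard fact. Let $G$ be Lipschitz and strongly monotone on a nonempty closed convex subset $\Omega$ of a Hilbert space. Then there is exactly one $z\in\Omega$ with $\langle G(z),z-v\rangle\le0$ for all $v\in\Omega$. Indeed, $I-\tau G$ followed by the metric projection onto $\Omega$ is a contraction for small $\tau>0$. We call $z$ the *variational solution* for $G$ on $\Omega$. If it is an interior point, then $G(z)=0$.

The first lemma is a local form of the classical path lifting argument for inverse functions.

**LEMMA 2.1** *Let $G$ be Lipschitz and strongly monotone on a subset $\Omega$ of a Hilbert space. Let $U\subseteq\Omega$ be a closed ball with centre $z_0$ and radius $s>0$, in whose interior $G$ is Fréchet differentiable. Then for all $u\in\Omega$,*

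$$\min\{s,\|u-z_0\|\}\le\ell:=\sup_{z\in\operatorname{int}U}\|G'(z)^{-1}(G(u)-G(z_0))\|.$$

**Proof.** Strong monotonicity makes each $G'(z)$ invertible. We may assume $\ell<s$. Put $f=G(u)-G(z_0)$, and let $z(t)$ be the variational solution for $G-G(z_0)-tf$ on $U$. Then $z(0)=z_0$. Adding the variational inequalities for $t$ and $t'$ shows that $z(\cdot)$ is Lipschitz.

If $z(t)$ is interior, then for $t'$ near $t$,

$$(t'-t)f=G(z(t'))-G(z(t))=G'(z(t))(z(t')-z(t))+o(|t'-t|).$$

Thus $z'(t)=G'(z(t))^{-1}f$, which has norm at most $\ell$. Since $\ell<s$, the path cannot reach the boundary of $U$ for $0\le t\le1$. Hence $\|z(1)-z_0\|\le\ell$ and $G(z(1))=G(u)$. As $G$ is injective, $z(1)=u$. ∎

Let

$$b(\alpha):=\|\alpha(S+\alpha I)^{-1}(x_0-\hat x)\|. \tag{12}$$

By the spectral theorem, $b$ is nondecreasing and $b(2\alpha)\le2b(\alpha)$. Under Assumption 1.3, $b(\alpha)\le c_\varphi\varphi(\alpha)$ for $\alpha\le a$. Upper bounds like the next one appear in [17] under (5), and in [9, Section 4] under a range invariance condition with factors close to the identity.

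**THEOREM 2.2** *For $\alpha>0$ the equation $F(x)+\alpha(x-x_0)=y$ has a unique solution $x_\alpha$ in $D$. It satisfies $\|x_\alpha-x_0\|\le R/2$ and*

$$(2K)^{-1}b(\alpha)\le\|x_\alpha-\hat x\|\le2K\,b(\alpha).$$

**Proof.** Let $x_\alpha$ be the variational solution on $D$ for $G(x)=F(x)+\alpha(x-x_0)-y$. Testing with $\hat x$ and using monotonicity gives $\langle x_\alpha-x_0,x_\alpha-\hat x\rangle\le0$. Therefore

$$\|x_\alpha-x_0\|^2+\|x_\alpha-\hat x\|^2\le\|x_0-\hat x\|^2\le R^2/4.$$

So $x_\alpha$ is interior and is the unique zero of $G$ in $D$.

We have $G(x_\alpha)-G(\hat x)=\alpha(x_0-\hat x)$. Lemma 2.1 with $z_0=\hat x$ and $s=R/2$, together with (10), gives the upper bound. By (11),

$$\alpha\langle x_0-\hat x,w\rangle\le\|x_\alpha-\hat x\|(K\|Sw\|+\alpha\|w\|)\le2K\|x_\alpha-\hat x\|\,\|(S+\alpha I)w\|$$

for all $w\in X$, which is the lower bound. ∎

Next we measure how much of the spectrum of $S$ is resolved by $X_h$. Let $E_\beta$ be the spectral projection of $S$ for $(\beta,\infty)$, and put

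$$\beta_h:=\min\{\beta\ge0:\|(I-P)E_\beta\|\le1/2\}. \tag{13}$$

The minimum exists and is at most $a$, because $E_a=0$ and $\beta\mapsto E_\beta$ is strongly continuous from the right. The number $\beta_h$ does not depend on $\varphi$. Part (ii) below is a spectral version of the simultaneous approximation principle of Bramble and Scott [2].

**LEMMA 2.3** *(i) If $\varphi$ is as in Assumption 1.3, then $\varphi(\beta_h)\le2d_h$.*

*(ii) There is a linear projection $Q$ of $X$ onto $X_h$ with $\|Q\|\le\sqrt2$ such that, for $\alpha\ge\beta_h$ and $w\in X$,*

$$K\|S(w-Qw)\|+\alpha\|w-Qw\|\le3K\alpha\|(I-P)w\|. \tag{14}$$

**Proof.** (i) We may assume $\beta_h>0$. For $0<\beta<\beta_h$ we can write $E_\beta=\varphi(S)T$ with $\|T\|\le1/\varphi(\beta)$. Hence $1/2<\|(I-P)E_\beta\|\le d_h/\varphi(\beta)$. Let $\beta\uparrow\beta_h$.

(ii) Put $E=E_{\beta_h}$. For $\xi$ in the range of $E$, (13) gives $\|P\xi\|^2\ge\frac34\|\xi\|^2$ and $\|(I-P)\xi\|\le\|P\xi\|$. In particular $EPE$ is invertible on the range of $E$.

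Given $w$, let $z=(I-P)w$, let $\xi$ be the element of the range of $E$ with $EP\xi=Ez$, and set $Qw=Pw+P\xi$. This is a linear projection onto $X_h$. We have

$$\|P\xi\|^2=\langle z,\xi\rangle=\langle z,(I-P)\xi\rangle\le\|z\|\,\|P\xi\|,$$

so $\|P\xi\|\le\|z\|$. Thus $\|Qw\|\le\|Pw\|+\|z\|\le\sqrt2\|w\|$. Since $z\perp P\xi$, also $\|w-Qw\|=\|z-P\xi\|\le\sqrt2\|z\|$.

Finally $E(w-Qw)=0$, so $\|S(w-Qw)\|\le\beta_h\|w-Qw\|$. Now (14) follows from $\sqrt2(K+1)\le3K$. ∎

The last lemma handles derivatives that are not self-adjoint. It is an elementary endpoint version, with a logarithmic loss, of Kato's comparison [10] of the powers of an accretive operator and its adjoint.

**LEMMA 2.4** *Let $J$ and $W$ be linear operators on a finite dimensional Hilbert space. Suppose that $J$ is monotone, that $W$ is self-adjoint and positive definite with condition number $\chi$, and that $\|W^{-1}J\|\le\kappa$. Then*

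$$\|W^{-1/2}JW^{-1/2}\|\le6\kappa(1+\log_2\chi).$$

**Proof.** Let $\lambda_0$ be the least eigenvalue of $W$ and $\lambda_j=2^j\lambda_0$. The space is the orthogonal sum of the spectral subspaces $Z_j$ of $W$ for $[\lambda_j/2,\lambda_j)$, $1\le j\le m$, where $m\le1+\log_2\chi$. For $v\in Z_k$ and any $u$,

$$|\langle Ju,v\rangle|=|\langle W^{-1}Ju,Wv\rangle|\le\kappa\lambda_k\|u\|\,\|v\|.$$

Let $u\in Z_j$ and $v\in Z_k$ be unit vectors. If $k\le j$, this bound is at most $\kappa\sqrt{\lambda_j\lambda_k}$. If $k>j$, the Cauchy–Schwarz inequality for $J+J^*\ge0$ gives

$$|\langle Ju,v\rangle|\le|\langle Jv,u\rangle|+2\sqrt{\langle Ju,u\rangle\langle Jv,v\rangle}\le\kappa\lambda_j+2\kappa\sqrt{\lambda_j\lambda_k}\le3\kappa\sqrt{\lambda_j\lambda_k}.$$

In both cases $|\langle Ju,v\rangle|\le6\kappa\|W^{1/2}u\|\,\|W^{1/2}v\|$. For general $u,v$, summation over the components and the Cauchy–Schwarz inequality give the same bound with an extra factor $m$. ∎

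# 3 Iteratively Regularized Projection Method

Let $D_h=D\cap(x_0+X_h)$. We consider the projected equation $Pr_\alpha(x)=0$ in $D_h$, and put

$$t_\alpha:=\|(I-P)(x_\alpha-x_0)\|.$$

The following estimate is of Céa and Aubin–Nitsche type. Its constants do not grow as $\alpha$ decreases to $\beta_h$.

**THEOREM 3.1** *Let $\alpha>0$ and $\alpha\ge\beta_h$.*

*(i) If $x\in D_h$ and $\|Pr_\alpha(x)\|\le\delta$, then*

$$\|x-x_\alpha\|\le\frac{3\delta}\alpha+3Kt_\alpha,\qquad\|r_\alpha(x)\|\le13K\delta+9K^2\alpha t_\alpha. \tag{15}$$

*(ii) Suppose that*

$$\frac{3\delta}\alpha+3Kt_\alpha\le\frac R4. \tag{16}$$

*Then for every $\alpha'\ge\alpha$ the equation $Pr_{\alpha'}(x)=0$ has a solution in $D_h$ with $\|x-x_0\|\le3R/4$.*

**Proof.** For $x\in D_h$ put $e=x-x_\alpha$ and

$$p=F(x)-F(x_\alpha)+\alpha e=r_\alpha(x)+y^\delta-y.$$

Then $\alpha\|e\|^2\le\langle p,e\rangle$ and $\|(I-P)e\|=t_\alpha$. By (11) and (14),

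$$\langle p,w\rangle\le\langle p,Qw\rangle+3K\alpha\|e\|\,\|(I-P)w\|,\qquad w\in X. \tag{17}$$

(i) Here $\|Pp\|\le2\delta$, so $\langle p,Qw\rangle\le3\delta\|w\|$. Taking $w=e$ in (17) gives the first bound. Taking $w=p$ gives

$$\|p\|\le3\delta+3K\alpha\|e\|\le12K\delta+9K^2\alpha t_\alpha,$$

and the second bound follows from $\|r_\alpha(x)\|\le\|p\|+\delta$.

(ii) Let $x$ be the variational solution for $Pr_\alpha$ on $D_h$. The point $v=x_0+Q(x_\alpha-x_0)$ belongs to $D_h$, since $\|v-x_0\|\le\sqrt2R/2$. Also $x-v=Qe$. Hence

$$\langle p,Qe\rangle=\langle Pr_\alpha(x),x-v\rangle+\langle y^\delta-y,Qe\rangle\le\sqrt2\,\delta\|e\|.$$

Now (17) with $w=e$ and (16) give $\|e\|\le R/4$. So $\|x-x_0\|\le3R/4$, the point $x$ is interior to $D_h$ in $x_0+X_h$, and $Pr_\alpha(x)=0$.

For $\alpha'>\alpha$ let $x'$ be the variational solution for $Pr_{\alpha'}$ on $D_h$. By monotonicity of $r_\alpha$,

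$$0\ge\langle r_{\alpha'}(x')-r_\alpha(x),x'-x\rangle\ge(\alpha'-\alpha)\langle x'-x_0,x'-x\rangle.$$

It follows that $\|x'-x_0\|\le\|x-x_0\|\le3R/4$, and hence $Pr_{\alpha'}(x')=0$. ∎

For $x\in D$ define the following operators on $X_h$:

$$J_\alpha(x)=P(F'(x)+\alpha I)|_{X_h},\qquad W_\alpha=\big(J_\alpha(x_0)J_\alpha(x_0)^*\big)^{1/2}.$$

The eigenvalues of $W_\alpha$ lie in $[\alpha,\alpha+Ka]$. If $F'(x_0)$ is self-adjoint, then $W_\alpha=J_\alpha(x_0)$. Let

$$N:=96K^3\big(1+\log_2(1+KaR/\delta)\big). \tag{18}$$

**LEMMA 3.2** *If $\alpha\ge\max\{\beta_h,\delta/R\}$ and $x\in D$, then*

$$\|W_\alpha^{-1/2}J_\alpha(x)W_\alpha^{-1/2}\|\le N,\qquad\|W_\alpha^{1/2}J_\alpha(x)^{-1}W_\alpha^{1/2}\|\le N.$$

**Proof.** We omit the index $\alpha$. Let $u\in D$, $q\in X$, $B=F'(u)+\alpha I$ and $e=J(u)^{-1}PBq-q$. Then $PBe=0$ and $\|(I-P)e\|\le\|q\|$. By (6) and (14),

$$\alpha\|e\|^2\le\langle Be,e\rangle=\langle e,B^*(e-Qe)\rangle\le3K\alpha\|e\|\,\|q\|.$$

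Therefore

$$\|J(u)^{-1}P(F'(u)+\alpha I)\|\le1+3K\le4K. \tag{19}$$

By (10), $\|(F'(u)+\alpha I)^{-1}(F'(x)+\alpha I)\|\le4K^2$. Together with (19) this gives $\|J(u)^{-1}J(x)\|\le16K^3$ for all $u,x\in D$.

Since $J(x_0)=WO$ with $O$ orthogonal, both $\|W^{-1}J(x)\|$ and $\|J(x)^{-1}W\|$ are at most $16K^3$. Apply Lemma 2.4 to the pairs $(J(x),W)$ and $((J(x)^{-1})^*,W^{-1})$. In each pair the first operator is monotone, and the second has condition number at most $1+KaR/\delta$. ∎

We now define the method. Put

$$\mu=1+\frac1{16N},\qquad\alpha_i=\mu^i\,\frac\delta R,\qquad i=0,1,\dots,M, \tag{20}$$

where $M\ge0$ is the least integer with $\alpha_M\ge\max\{a,\,8N\|F(x_0)-y^\delta\|/R\}$. Let

$$n_\delta=\Big\lceil11N^4\ln\frac{2N^2R(\alpha_M+Ka)}\delta\Big\rceil. \tag{21}$$

Set $x^{(M+1)}=x_0$. For $i=M,M-1,\dots,0$, take $\alpha=\alpha_i$ and $u_0=x^{(i+1)}$, and iterate

$$v_n=u_n-\frac1{2N}W_\alpha^{-1}Pr_\alpha(u_n),\qquad u_{n+1}=u_n-\frac1{2N}W_\alpha^{-1}Pr_\alpha(v_n). \tag{22}$$

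If $v_n$ or $u_{n+1}$ leaves $D_h$ for some $n<n_\delta$, stop and put $x^{(i)}=u_n$. Otherwise put $x^{(i)}=u_{n_\delta}$. Thus every $x^{(i)}$ is defined and lies in $D_h$.

Scheme (22) is Korpelevich's extragradient method [11], preconditioned with the derivative at $x_0$. That an error bound makes this method converge linearly is known from Tseng [18]. Lemmas 2.1 and 3.2 supply such a bound with a constant that is only logarithmic in $1/\delta$.

**THEOREM 3.3** *If $\alpha_l\ge\beta_h$ and (16) holds for $\alpha=\alpha_l$, then*

$$\|Pr_{\alpha_i}(x^{(i)})\|\le\frac\delta{16N},\qquad l\le i\le M.$$

**Proof.** We use downward induction on $i$, and write $\alpha=\alpha_i$, $W=W_\alpha$. First,

$$\|Pr_\alpha(u_0)\|\le\frac{\alpha R}{8N}. \tag{23}$$

For $i=M$ this holds by the choice of $M$. For $i<M$ the induction hypothesis bounds the left side by $\delta/(16N)+(\mu-1)\alpha R$, and $\delta\le\alpha R$.

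Give $X_h$ the inner product $\langle u,v\rangle_W=\langle Wu,v\rangle$ and let $G=W^{-1}Pr_\alpha$. In this inner product $G$ is strongly monotone on $D_h$. By Lemma 3.2, $G'(x)$ and $G'(x)^{-1}$ have norm at most $N$. In particular $G$ is $N$-Lipschitz on $D_h$.

By Theorem 3.1(ii), $G$ has a zero $x^*$ with $\|x^*-x_0\|\le3R/4$. Since $\|\cdot\|\le\alpha^{-1/2}\|\cdot\|_W$, the $W$-ball with centre $x^*$ and radius $s=\sqrt\alpha R/4$ lies in $D_h$. Lemma 2.1 gives

$$\min\{s,\|u-x^*\|_W\}\le N\|G(u)\|_W,\qquad u\in D_h. \tag{24}$$

By (23), $N\|G(u_0)\|_W\le N\alpha^{-1/2}\|Pr_\alpha(u_0)\|\le s/2$. Hence $\|u_0-x^*\|_W\le s/2$.

Suppose that $\|u_n-x^*\|_W\le s/2$, and put $\tau=1/(2N)$. Then $\|v_n-x^*\|_W\le(1+\tau N)s/2<s$, so $v_n\in D_h$. Using $\langle G(v_n),v_n-x^*\rangle_W\ge0$, then the Lipschitz bound, and then (24), we get

$$\begin{aligned}
\|u_{n+1}-x^*\|_W^2&\le\|u_n-x^*\|_W^2-2\tau^2\langle G(v_n),G(u_n)\rangle_W+\tau^2\|G(v_n)\|_W^2\\
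&=\|u_n-x^*\|_W^2-\tau^2\|G(u_n)\|_W^2+\tau^2\|G(v_n)-G(u_n)\|_W^2\\
&\le\|u_n-x^*\|_W^2-\tfrac34\tau^2\|G(u_n)\|_W^2\\
&\le\Big(1-\frac3{16N^4}\Big)\|u_n-x^*\|_W^2.
\end{aligned}$$

So the iteration never leaves $D_h$, and

$$\|Pr_\alpha(u_n)\|\le\|W\|^{1/2}N\|u_n-x^*\|_W\le\frac{NR(\alpha+Ka)}8\exp\Big(-\frac{3n}{32N^4}\Big).$$

By (21), this is at most $\delta/(16N)$ for $n=n_\delta$. ∎

# 4 Error Bounds Under Source Conditions

Define

$$\eta(\alpha):=\operatorname{dist}(\hat x,x_0+X_h)+b(\alpha)+\frac\delta\alpha,\qquad\varepsilon_i:=\frac{\delta+\|r_{\alpha_i}(x^{(i)})\|}{\alpha_i}. \tag{25}$$

The numbers $\varepsilon_i$ are computable. Since $r_\alpha$ is strongly monotone with constant $\alpha$ and $\|r_\alpha(x_\alpha)\|\le\delta$, we have $\|x^{(i)}-x_{\alpha_i}\|\le\varepsilon_i$. Theorem 2.2 therefore gives

$$\|x^{(i)}-\hat x\|\le\varepsilon_i+2Kb(\alpha_i),\qquad0\le i\le M. \tag{26}$$

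This holds whether or not the iteration at level $i$ has converged.

**THEOREM 4.1** *Let $\alpha>0$ and $\beta_h\le\alpha\le a$, and let $l$ be the least index with $\alpha_l\ge\alpha$.*

*(i) If $\eta(\alpha)\le R/(48K^2)$, then $\alpha_l\le2\alpha$, $\|x^{(l)}-\hat x\|\le16K^2\eta(\alpha)$ and $\varepsilon_l\le36K^3\eta(\alpha)$.*

*(ii) Otherwise $\|x-\hat x\|\le72K^2\eta(\alpha)$ for every $x\in D$.*

**Proof.** (i) The hypothesis implies $\alpha>\delta/R=\alpha_0$, so $\alpha_l\le\mu\alpha\le2\alpha$. By Theorem 2.2,

$$\|x_{\alpha_l}-\hat x\|\le4Kb(\alpha),\qquad t_{\alpha_l}\le\operatorname{dist}(\hat x,x_0+X_h)+4Kb(\alpha).$$

Hence $3\delta/\alpha_l+3Kt_{\alpha_l}\le12K^2\eta(\alpha)\le R/4$. Theorem 3.3 now shows that (15) applies to $x^{(l)}$. We obtain

$$\|x^{(l)}-\hat x\|\le12K^2\eta(\alpha)+4Kb(\alpha),\qquad\varepsilon_l\le14K\frac\delta\alpha+9K^2t_{\alpha_l},$$

and both claims follow.

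(ii) Every $x\in D$ satisfies $\|x-\hat x\|\le3R/2$. ∎

## 4.1 A priori choice of the parameter

For $0<\delta\le a\varphi(a)$ let $\alpha_\delta\in(0,a]$ solve $\alpha\varphi(\alpha)=\delta$. Then $\psi^{-1}(\delta)=\varphi(\alpha_\delta)=\delta/\alpha_\delta$.

**THEOREM 4.2** *Let Assumptions 1.1–1.3 hold and $0<\delta\le a\varphi(a)$. For $\alpha_*=\max\{\alpha_\delta,\beta_h\}$,*

$$\eta(\alpha_*)\le(1+2c_\varphi)\big(\psi^{-1}(\delta)+d_h\big). \tag{27}$$

*If $l$ is the least index with $\alpha_l\ge\alpha_*$, then $\|x^{(l)}-\hat x\|\le72K^2\eta(\alpha_*)$.*

**Proof.** We have $\operatorname{dist}(\hat x,x_0+X_h)\le d_h$ and $\delta/\alpha_*\le\psi^{-1}(\delta)$. By Lemma 2.3(i),

$$b(\alpha_*)\le c_\varphi\varphi(\alpha_*)\le c_\varphi\max\{\psi^{-1}(\delta),2d_h\}.$$

This proves (27). The last claim follows from Theorem 4.1. ∎

## 4.2 An adaptive choice of the parameter

The balancing principle [13] compares differences of approximations with $\delta/\alpha_j$. We compare them with $\varepsilon_j$ instead. As the $\varepsilon_j$ need not be monotone in $j$, we use a minimization in the manner of Goldenshluger and Lepski [6]. Put

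$$\Theta_i:=\max\Big\{\varepsilon_i,\ \max_{0\le j\le i}\big(\|x^{(i)}-x^{(j)}\|-\varepsilon_j\big)\Big\},\qquad0\le i\le M, \tag{28}$$

and let $k$ be the least index that minimizes $\Theta_i$.

**THEOREM 4.3** *Let $F$ be monotone, let (2) and Assumptions 1.1 and 1.2 hold, and let $X_h$ be any finite dimensional subspace of $X$. Then*

$$\|x^{(k)}-\hat x\|\le120K^3\Big[\operatorname{dist}(\hat x,x_0+X_h)+\inf_{\alpha>0,\ \beta_h\le\alpha\le a}\Big(b(\alpha)+\frac\delta\alpha\Big)\Big]. \tag{29}$$

*If also Assumption 1.3 holds and $\delta\le a\varphi(a)$, then*

$$\|x^{(k)}-\hat x\|\le120K^3(1+2c_\varphi)\big(\psi^{-1}(\delta)+d_h\big).$$

**Proof.** Put $B_i=2Kb(\alpha_i)$, which is nondecreasing in $i$. For $j\le i$, (26) gives $\|x^{(i)}-x^{(j)}\|\le\varepsilon_i+\varepsilon_j+2B_i$. Hence, for every $i$,

$$\Theta_k\le\Theta_i\le\varepsilon_i+2B_i.$$

If $k\le i$, then $\|x^{(k)}-\hat x\|\le\varepsilon_k+B_k\le\Theta_k+B_i$. If $k>i$, then

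$$\|x^{(k)}-\hat x\|\le\|x^{(k)}-x^{(i)}\|+\|x^{(i)}-\hat x\|\le(\Theta_k+\varepsilon_i)+(\varepsilon_i+B_i).$$

In either case

$$\|x^{(k)}-\hat x\|\le3(\varepsilon_i+B_i). \tag{30}$$

Fix $\alpha$ as in the infimum in (29). In case (i) of Theorem 4.1, take $i=l$ in (30). This gives

$$\|x^{(k)}-\hat x\|\le3(36K^3+4K)\eta(\alpha)\le120K^3\eta(\alpha).$$

In case (ii) the same bound holds because $x^{(k)}\in D$. This proves (29), and the second claim follows from (27). ∎

Estimate (29) needs no source condition. By Theorem 2.2, the term $b(\alpha)$ in it is, up to a factor $2K$, the error of Lavrentiev's method with exact data and no discretization. If an approximation in $X_h$ itself is wanted, one can take $Px^{(k)}$. This adds at most the unavoidable term $\operatorname{dist}(\hat x,X_h)$.

## 4.3 Sharpness of the estimate

Let $\varphi$ be as in Assumption 1.3. Suppose that $\varphi(\|S\|)\le R/2$, so that every element of $\mathcal M_\varphi$ may serve as $\hat x$. For an arbitrary map $\mathcal A:X\to x_0+X_h$ put

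$$\mathcal E(\mathcal A,\delta)=\sup\{\|\mathcal A(y^\delta)-x\|:x\in\mathcal M_\varphi,\ \|F(x)-y^\delta\|\le\delta\}.$$

**THEOREM 4.4** *Under these hypotheses, for every such $\mathcal A$ and every $\lambda>0$ in the spectrum of $S$,*

$$\mathcal E(\mathcal A,\delta)\ge\max\Big\{d_h,\ \frac{\min\{\varphi(\lambda),\delta/\lambda\}}{120K^2c_\varphi}\Big\}.$$

**Proof.** The bound by $d_h$ is immediate from (8). For the other bound, put

$$\theta=\frac{\min\{\varphi(\lambda),\delta/\lambda\}}{10Kc_\varphi}.$$

Taking equal arguments in (7) shows that $c_\varphi\ge1/2$. So $2\theta<R$ and $2\theta\lambda\le\delta$.

Choose a unit vector $w$ in the spectral subspace of $S$ for $[\lambda/2,2\lambda]$. Let $x$ be the variational solution on $D$ for the equation

$$F(x)-F(x_0)+\lambda(x-x_0)=\theta Sw, \tag{31}$$

and put $e=x-x_0$. Testing with $x_0$ gives $\|e\|\le2\theta$. Thus $x$ is interior and (31) holds. By monotonicity, $\|F(x)-F(x_0)\|\le\|\theta Sw\|\le\delta$.

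We show that $x\in\mathcal M_\varphi$. By (31) and (11),

$$\lambda|\langle e,u\rangle|\le(\theta+K\|e\|)\|Su\|\le3K\theta\|Su\|,\qquad u\in X.$$

For $0\le s\le\lambda$, (7) gives $s/\lambda\le2c_\varphi\varphi(s)/\varphi(\lambda)$. Splitting $u$ by means of $E_\lambda$, we obtain

$$|\langle e,u\rangle|\le\frac{3K\theta}\lambda\|S(I-E_\lambda)u\|+2\theta\|E_\lambda u\|\le\frac{(6Kc_\varphi+2)\theta}{\varphi(\lambda)}\|\varphi(S)u\|\le\|\varphi(S)u\|.$$

By the Riesz representation theorem, $e=\varphi(S)v$ with $\|v\|\le1$.

Finally, the inner product of (31) with $w$ gives $\theta\lambda/2\le(2K+1)\lambda\|e\|$, so $\|e\|\ge\theta/(6K)$. The datum $y^\delta=F(x_0)$ is admissible for both $x_0$ and $x$. Hence $\mathcal E(\mathcal A,\delta)\ge\|e\|/2\ge\theta/(12K)$. ∎

If the spectrum of $S$ meets $[\alpha_\delta,\sigma\alpha_\delta]$ for some $\sigma\ge1$, the minimum in Theorem 4.4 can be made at least $\psi^{-1}(\delta)/\sigma$. Then $x^{(k)}$ is optimal among all methods with values in $x_0+X_h$, up to a factor depending only on $K$, $c_\varphi$ and $\sigma$. The next statement needs no condition on the spectrum.

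**COROLLARY 4.5** *Under the hypotheses of Theorem 4.4, let a finite dimensional subspace $X_{h(\delta)}$ be given for each $\delta$. The following are equivalent as $\delta\to0$.*

*(a) $d_{h(\delta)}=O(\psi^{-1}(\delta))$.*

*(b) The worst case error of $x^{(k)}$ on $\mathcal M_\varphi$ is $O(\psi^{-1}(\delta))$.*

*(c) Some family of maps $\mathcal A_\delta:X\to x_0+X_{h(\delta)}$ satisfies $\mathcal E(\mathcal A_\delta,\delta)=O(\psi^{-1}(\delta))$.*

**Proof.** Theorem 4.3 shows that (a) implies (b). Clearly (b) implies (c), and (c) implies (a) by Theorem 4.4. ∎

# 5 Implementation of Adaptive Choice Rule

The inputs are $y^\delta$, $\delta$, $x_0$, $X_h$ and the bounds $R$, $K$, $a$. Neither $S$ nor any of $\varphi$, $c_\varphi$, $\beta_h$, $d_h$ is used.

## 5.1 Algorithm

- Compute $N$, the grid $\alpha_0,\dots,\alpha_M$ and $n_\delta$ from (18), (20) and (21).
- Form the matrix of $PF'(x_0)|_{X_h}$ and set $x^{(M+1)}=x_0$.
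- For $i=M,\dots,0$, compute $x^{(i)}$ by (22) and $\varepsilon_i$ by (25).
- Return $x^{(k)}$, where $k$ minimizes (28).

Since $\|F(x_0)-y^\delta\|\le KaR/2+\delta$, we have $N=O(\ln(1/\delta))$, $M=O(\ln^2(1/\delta))$ and $n_\delta=O(\ln^5(1/\delta))$ as $\delta\to0$. So the algorithm uses one projected derivative and $O(\ln^7(1/\delta))$ evaluations of $PF$, with constants depending only on $K$, $a$ and $R$. The only unprojected quantities it needs are $M+2$ residual norms.

**REMARK 5.1** *Under a smallness condition of the kind used in [4], the iteration of that paper can replace (22). The proofs in Section 4 use only the following facts: $\alpha_0=\delta/R$, $1<\mu\le2$, $\alpha_M\ge a$, all $x^{(i)}$ lie in $D_h$, and $\|Pr_{\alpha_l}(x^{(l)})\|\le\delta$ whenever $\alpha_l\ge\beta_h$ satisfies (16).*

*Suppose that (5) holds on $D$ and $16Kk_0R\le1$. For such an $\alpha=\alpha_l$, (19) and $\|(F'(x_0)+\alpha I)^{-1}F'(x_0)\|\le1$ give*

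$$\|I-J_\alpha(x_0)^{-1}J_\alpha(x)\|\le4Kk_0R\le1/4,\qquad x\in D_h.$$

*Consider $u_{n+1}=u_n-J_\alpha(x_0)^{-1}Pr_\alpha(u_n)$ with $u_0=x_0$, which is (4) when $x_0\in X_h$. With $x^*$ from Theorem 3.1(ii), induction gives $\|u_n-x^*\|\le4^{-n}\cdot3R/4$ and $u_n\in D_h$. Hence $\|Pr_\alpha(u_n)\|\le\delta$ once $4^n\ge(\alpha+Ka)R/\delta$. At each level, run this many steps, stopping earlier if the next step would leave $D_h$. With $\mu=2$ and $M$ the least index with $\alpha_M\ge a$, Theorem 4.3 then holds with $O(\ln^2(1/\delta))$ steps in total.*

# 6 Examples

We first describe a class of nonlinear operators satisfying our assumptions. Let $X=L^2(0,1)$. Let $A$ be the self-adjoint operator with eigenfunctions $\sin j\pi t$ and decreasing, positive, summable eigenvalues $\lambda_j$, $j\ge1$. Then $A^{1/2}$ maps $X$ boundedly into $C[0,1]$. Let $g\in C^1(\mathbb R)$ with $0\le g'\le L$.

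The map $H(w)=w+A^{1/2}g(A^{1/2}w)$ is Lipschitz, strongly monotone and $C^1$, so it is a $C^1$ diffeomorphism of $X$. Hence $F(x)=A^{1/2}H^{-1}(A^{1/2}x)$ is monotone, and $u=F(x)$ solves

$$u+Ag(u)=Ax.$$

If $T$ denotes multiplication by $g'(u)$, then

$$F'(x)=A^{1/2}(I+A^{1/2}TA^{1/2})^{-1}A^{1/2}.$$

This operator is self-adjoint, has norm at most $\|A\|$, and satisfies

$$A=(I+AT)F'(x),\qquad F'(x)=(I-F'(x)T)A.$$

So (6) holds on all of $X$ with $S=A$ and $K=1+L\|A\|$. Here $L$ is arbitrary and $g'$ need not be Lipschitz.

Take $x_0=0$, $R=1$ and $a=\lambda_1$, and let $X_h$ consist of the piecewise constant functions on $n$ equal intervals. In the next two examples $\varphi(\lambda)/\lambda$ is decreasing, so (7) holds with $c_\varphi=1$. Also $\varphi(\lambda_j)=1/(j\pi)$, so

$$\mathcal M_\varphi=\{x\in H_0^1(0,1):\|x'\|\le1\}.$$

The Poincaré inequality on each interval gives $d_h\le1/(\pi n)$. On the other hand,

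$$\gamma_h\ge K^{-1}\|(I-P)A\|\ge K^{-1}\lambda_1\|(I-P)\sqrt2\sin\pi t\|\ge c/n$$

with $c>0$ independent of $n$. Since $\varphi(\lambda_{j+1})\ge\varphi(\lambda_j)/2$, Theorem 4.4 with the largest $\lambda_j\le\alpha_\delta$ shows that the rate $\psi^{-1}(\delta)$ is optimal.

**EXAMPLE 6.1** *Let $\lambda_j=(j\pi)^{-2m}$ with $m\ge1$, and $\varphi(\lambda)=\lambda^{1/(2m)}$. For $m=1$ this is the identification of $x$ in $-u''+g(u)=x$, $u(0)=u(1)=0$. The optimal rate $\delta^{1/(2m+1)}$ is attained with*

$$n=\lceil\delta^{-1/(2m+1)}\rceil.$$

*The condition $\gamma_h=O(\alpha_\delta)$ requires $n\ge c\,\delta^{-2m/(2m+1)}$, and $\gamma_h=O(\delta)$ requires $n\ge c/\delta$.*

**EXAMPLE 6.2** *Let $\lambda_j=e^{-j^2\pi^2}$ and $\varphi(\lambda)=(\ln(1/\lambda))^{-1/2}$. For $g=0$ this is the backward heat equation. Here $\psi^{-1}(\delta)\sim(\ln(1/\delta))^{-1/2}$, and this rate is attained with*

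$$n=\big\lceil\sqrt{\ln(1/\delta)}\,\big\rceil.$$

*The condition $\gamma_h=O(\alpha_\delta)$ requires $n\ge c\,\delta^{-1}(\ln(1/\delta))^{-1/2}$. Even a condition $\|(I-P)A^s\|=O(\alpha_\delta^s)$ with a fixed $s>0$ forces $n$ to grow at least like a power of $1/\delta$.*

The last example shows why the residual appears in (28).

**EXAMPLE 6.3** *Let $X=\mathbb R^2$, $X_h=\mathbb R\times\{0\}$, $x_0=0$, $R=2$ and $a=1$. For $0<\lambda<1$ put*

$$p=(\lambda,\sqrt{1-\lambda^2}),\qquad F=S=\lambda\langle\cdot,p\rangle p,\qquad\hat x=\lambda p,\qquad y^\delta=y.$$

*Our assumptions hold with $\varphi(s)=s$ and $K=c_\varphi=1$, and $\psi^{-1}(\delta)+d_h\le\sqrt\delta+\lambda$. The projected equation has the solution $z_\alpha=(\lambda^3/(\lambda^3+\alpha),0)$.*

*Take a geometric grid with fixed ratio and $\alpha_0\le\sqrt\delta$. The usual balancing principle selects an index $k$ with $\|z_{\alpha_k}-z_{\alpha_j}\|\le C\delta/\alpha_j$ for all $j\le k$, where $C$ does not depend on $\delta$. Either $\alpha_k\le\sqrt\delta$, or $z_{\alpha_k}$ is within $O(\sqrt\delta)$ of $z_{\alpha_j}$ for the largest $\alpha_j\le\sqrt\delta$. In both cases $z_{\alpha_k}\to(1,0)$ as $\delta\to0$, so the limiting error is at least $1-\lambda$. Since $\lambda$ is arbitrary, that rule satisfies no bound of the form (9) with a constant depending only on $K$ and $c_\varphi$.*

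# 7 Concluding Remarks

For monotone equations satisfying Assumptions 1.1–1.3, the error of a suitably implemented projected Lavrentiev method is bounded by a constant times the rate $\psi^{-1}(\delta)$ plus the best approximation error of the source set. The trial space does not have to approximate the derivative to accuracy $\alpha$ or $\delta$. For stability it is enough that the spectral subspace of $S$ above $\alpha$ lies within a fixed angle of $X_h$, and approximation of the source set already guarantees this at a suitable $\alpha$.

The results are confined to range invariant derivatives and, through (7), to rates no faster than $\sqrt\delta$. The constants, especially those in the iteration count, are large and have not been optimized. No numerical experiments are reported.
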